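# On the Grounding Ordinals of Turing Degrees: Exact Lower Bounds for Computable Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grounded extension of an argumentation framework is obtained by a transfinite iteration, whose length is the grounding ordinal. Andrews and San Mauro showed that the grounding ordinals of computable frameworks are the ordinals $\le\omega_1^{\mathrm{CK}}$. We ask whether the iteration can be shortened by passing to another computable framework with a Turing equivalent grounded extension. For each $\alpha$ with $2\le\alpha\le\omega_1^{\mathrm{CK}}$, we construct a minimal Turing degree that can be obtained in $\alpha$ steps and in no fewer. When $\alpha$ is computable, the degree contains a $\Delta^0_4$ set. In contrast, three steps suffice for the degree of any $\Sigma^0_3$ set. We also show that it is $\Pi^1_1$-complete to decide whether a $\Delta^0_4$ set is Turing equivalent to the grounded extension of a computable framework.

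## 1 Introduction

Dung's *abstract argumentation frameworks* (AFs) [5] represent a debate as a directed graph of arguments and attacks. The most cautious position in such a debate is the *grounded extension*. One finds it by accepting the unattacked arguments, then the arguments they defend, and so on. In an infinite AF this process may continue into the transfinite. Its length is the *grounding ordinal* of the AF.

Dung showed that $\omega$ steps suffice if each argument has finitely many attackers; see [3, 14] for recent work on that case. Andrews and San Mauro [2] proved that the grounding ordinals of computable AFs are exactly the ordinals $\le\omega_1^{\mathrm{CK}}$, where $\omega_1^{\mathrm{CK}}$ is the least noncomputable ordinal. They also began the study of the Turing degrees of grounded extensions of computable AFs, which we call the *grounded degrees*. They showed that the complete $\Pi^1_1$ degree is grounded and that some degree below $\mathbf 0^{(6)}$ is not.

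Their AFs with a prescribed computable grounding ordinal all have computable grounded extensions. In these examples the long iteration produces no information, which leaves room for a speed-up theorem. Perhaps any computable AF with a simply definable grounded extension can be replaced by one that produces the same information quickly. To make this precise, we define the *grounding ordinal of a grounded degree* to be the least grounding ordinal of a computable AF whose grounded extension has that degree.

Definability gives one obstacle to speed-up, since the arguments accepted after $n\geq 1$ steps form a $\Pi^0_{2n-1}$ set. For a $\Delta^0_4$ set, this does not even exclude three steps. Our main result shows that any computable number of steps may nevertheless be required.

**Theorem 1.** *For every ordinal $\alpha$ with $2\le\alpha\le\omega_1^{\mathrm{CK}}$, there is a minimal Turing degree that is grounded and has grounding ordinal exactly $\alpha$. If $\alpha<\omega_1^{\mathrm{CK}}$, the degree can be chosen $\le\mathbf 0'''$.*

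No other ordinals occur for minimal degrees. The arithmetical level is also optimal for $\alpha\ge4$, because the degree of any $\Sigma^0_3$ or $\Pi^0_3$ set has grounding ordinal at most $3$ (Proposition 10). This applies to $\mathbf 0'''$ itself. Thus the long iterations in Theorem 1 are the price of producing the given information *and no more*.

Andrews and San Mauro asked for a characterization of the grounded degrees. In particular, they asked whether these are the degrees of the sets that are *$\Pi^1_1$ uniformly self-witnessing by paths* (Definition 22). Our construction gives a lower bound on the complexity of any characterization, and answers that question negatively.

**Theorem 2.** *The set of $e$ such that $\Phi_e^{\emptyset'''}$ is total and has grounded degree is $\Pi^1_1$-complete. Hardness holds even on indices of sets that have minimal degree and are $\Pi^1_1$ uniformly self-witnessing by paths.*

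We use Spector's forcing with computable trees [13], together with the totality argument of Miller and Martin [8]. Our rank analysis is related to the trees of self-defending sets in [2, §4.1]. The idea of meeting requirements only within a copy of a prescribed tree appears in Harrington's pulldown method [7]. An older ordinal measure of the complexity of a set is its Cantor–Bendixson rank in $\Pi^0_1$ classes [4].

For $\alpha=\omega_1^{\mathrm{CK}}$, the closest work is by Goncharov, Harizanov, Knight and Shore [6]. They identified the degrees of well-ordered parts of Harrison orderings with the degrees of $\Pi^1_1$ paths through Kleene's $\mathcal O$, and showed that none of these is minimal. Theorem 1 shows that grounded extensions behave differently.

Section 2 gives the background. Section 3 builds AFs and bounds their grounding ordinals from above. Section 4 contains the main construction and the matching lower bounds. Section 5 treats $\omega_1^{\mathrm{CK}}$ and completes the proof of Theorem 1, and Section 6 proves Theorem 2. Two routine proofs are in the appendix.

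## 2 Background

We assume familiarity with Turing degrees and hyperarithmetical sets, as in [9, 11, 12].

### 2.1 Argumentation theory background

An AF $\mathcal F$ is a set of arguments with an attack relation $\rightarrowtail$. It is *computable* if its arguments form an infinite computable set, which we identify with $\mathbb N$, and $\rightarrowtail$ is computable. Its *defense function* is the monotone map
$$f_{\mathcal F}(A)=\{z:\forall y\,(y\rightarrowtail z\ \Rightarrow\ \exists w\in A\ \ w\rightarrowtail y)\}.$$
Put $\mathcal G_0=\emptyset$ and $\mathcal G_{\gamma+1}=f_{\mathcal F}(\mathcal G_\gamma)$, and take unions at limit ordinals. These sets increase to the least fixed-point $\mathcal G$ of $f_{\mathcal F}$, the *grounded extension*. No member of $\mathcal G$ attacks a member of $\mathcal G$ [5]. The *grounding ordinal* of $\mathcal F$ is the least $\alpha$ with $\mathcal G_\alpha=\mathcal G$.

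**Definition 3.** A Turing degree is *grounded* if it contains the grounded extension of a computable AF. Its *grounding ordinal* is then the least grounding ordinal of such an AF.

**Theorem 4** ([2, Theorem 35]). *Every computable AF has grounding ordinal $\le\omega_1^{\mathrm{CK}}$.*

If $\mathcal F$ and $\alpha$ are computable, then $\mathcal G_\alpha$ is hyperarithmetical, by effective transfinite recursion. Hence a computable AF whose grounded extension is not hyperarithmetical has grounding ordinal $\omega_1^{\mathrm{CK}}$.

### 2.2 Computability background

We identify sets with elements of $2^{\mathbb N}$, and strings with their codes. The empty string is $\lambda$, and $\preceq$ is the prefix relation. For a binary string $\sigma$, let $[\sigma]=\{Z\in2^{\mathbb N}:\sigma\preceq Z\}$.

Let $(\varphi_j)$ and $(\Phi_p)$ list the $\{0,1\}$-valued partial computable functions and Turing functionals. We call $j$ an *index* of $Z$ if $\varphi_j=Z$. We write $\sigma\preceq\varphi_j$ if $\varphi_j(m)$ converges to $\sigma(m)$ for all $m<|\sigma|$. A computation with a finite oracle $\sigma$ runs for at most $|\sigma|$ steps.

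A *tree* is a prefix-closed set $S\subseteq\mathbb N^{<\mathbb N}$. If $\nu\in S$ extends to an infinite path, put $\operatorname{rank}(\nu)=\infty$, which exceeds all ordinals. Otherwise put
$$\operatorname{rank}(\nu)=\sup\{\operatorname{rank}(\nu^\frown m)+1:\nu^\frown m\in S\}.$$
The rank of $S$ is the rank of $\lambda$. We use three classical facts [9, 11]:

- Every computable ordinal is the rank of a computable tree.
- Some computable tree has a path but no hyperarithmetical path.
- For every $\Pi^1_1$ set $I$, there are uniformly computable trees $S^n$ such that $n\in I$ if and only if $S^n$ has no path.

A *$\Pi^0_1(\mathbf 0'')$ class* is a set $P\subseteq2^{\mathbb N}$ whose complement is the union of a $\mathbf 0''$-computably enumerable family of sets $[\sigma]$. By compactness, $\{\sigma:P\cap[\sigma]=\emptyset\}$ is then $\Sigma^0_3$. We write $D^\gamma(P)$ for the $\gamma$th Cantor–Bendixson derivative of $P$. It is obtained by removing isolated points at successor steps and intersecting at limits.

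**Definition 5.** A *function-tree* is a total computable map $T:2^{<\mathbb N}\to2^{<\mathbb N}$ such that $T(\sigma0)$ and $T(\sigma1)$ are incomparable extensions of $T(\sigma)$, the first to the left of the second. Its *root* is $T(\lambda)$. It induces an order-preserving homeomorphism $Y\mapsto T(Y)$ from $2^{\mathbb N}$ onto a $\Pi^0_1$ class $[T]$. We write $T/\rho$ for the function-tree $\sigma\mapsto T(\rho\sigma)$.

We call $T$ *$\Phi$-splitting* if $\Phi^Z$ is total for all $Z\in[T]$ and, for every $\sigma$, the computations $\Phi^{T(\sigma0)}$ and $\Phi^{T(\sigma1)}$ converge to different values on some input. In this case $\Phi^Z\equiv_TZ$ for all $Z\in[T]$.

Function-trees are always given by indices. The following form of Spector's lemma is proved in Appendix A.

**Lemma 6.** *Given $T$ and $p$, the oracle $\mathbf 0''$ can uniformly find a function-tree $U$ such that $[U]\subseteq[T]$, the root of $U$ properly extends that of $T$, and $\varphi_p\notin[U]$. It can also select one of the following statements that is true of $U$:*

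*(a) $\Phi_p^Z$ is partial or computable for each $Z\in[U]$;*

*(b) $U$ is $\Phi_p$-splitting.*

A set that belongs to such a $[U]$ for every $p$ has minimal degree.

## 3 AFs from rule systems and upper bounds

We begin with a way to turn rules, in the sense of inductive definitions [1], into an AF. The translation must not add any information to the grounded extension.

**Definition 7.** A *rule system* is a family of sets $W(x,n)\subseteq\mathbb N$ for which the relation $y\in W(x,n)$ is $\Sigma^0_2$. A set $L$ is *$W$-closed* if $W(x,n)\subseteq L$ implies $x\in L$, for all $x,n$. Let $L(W)$ be the least $W$-closed set.

**Example 8.** Fix a computable relation $R$ such that $y\in W(x,n)$ if and only if $\exists m\,\forall k\,\neg R(x,n,y,m,k)$. The computable AF $\mathcal F_W$ has arguments $u_k$, $a_{x,n}$ and $c_{x,n,y,m}$, and the following attacks:

- $c_{x,n,y,m}$ attacks itself and $a_{x,n}$;
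- $u_k$ attacks $c_{x,n,y,m}$ if $R(x,n,y,m,k)$;
- $a_{v,l}$ attacks $c_{x,n,y,m}$ if $v=x$ or $v=y$.

**Lemma 9.** *In $\mathcal F_W$, let $L_\gamma=\{x:\exists n\ a_{x,n}\in\mathcal G_\gamma\}$. Then $\mathcal G_1=\{u_k:k\in\mathbb N\}$, and for $\gamma\ge1$,*
$$a_{x,n}\in\mathcal G_{\gamma+1}\iff x\in L_\gamma\ \text{ or }\ W(x,n)\subseteq L_\gamma.\tag{1}$$
*Moreover, $\mathcal G=\mathcal G_1\cup\{a_{x,n}:x\in L(W),\ n\in\mathbb N\}$. In particular, $\mathcal G\equiv_TL(W)$.*

*Proof.* The $u_k$ are the only unattacked arguments, and no self-attacking argument is in $\mathcal G$. For $\gamma\ge1$, a member of $\mathcal G_\gamma$ attacks $c_{x,n,y,m}$ exactly when $x\in L_\gamma$, or $y\in L_\gamma$, or $\exists k\,R(x,n,y,m,k)$. Quantifying over $y$ and $m$ gives (1).

By (1) and induction, each $L_\gamma$ is contained in $L(W)$. Also by (1), the eventual value of $L_\gamma$ is $W$-closed, so it equals $L(W)$. Finally, once $x\in L_\gamma$, every $a_{x,n}$ is in $\mathcal G_{\gamma+1}$. ∎

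**Proposition 10.** *The degrees of grounding ordinal at most $1$ are the computably enumerable (c.e.) degrees, and only $\mathbf 0$ has grounding ordinal $0$. The degree of a $\Sigma^0_3$ set is grounded and has grounding ordinal at most $3$. For a $\Pi^0_2$ set the bound is $2$.*

*Proof.* The set $\mathcal G_1$ is always $\Pi^0_1$. Conversely, given a c.e. set $I$, take arguments $a_x$ and self-attacking arguments $c_k$. Let $c_k\rightarrowtail a_x$ if $x$ enters $I$ by stage $k$. Then $\mathcal G=\mathcal G_1=\{a_x:x\notin I\}$. For $I=\mathbb N$, this gives $\mathcal G=\mathcal G_0=\emptyset$.

Now let $I=\{x:\exists n\,\theta(x,n)\}$, where $\theta$ is $\Pi^0_2$. Put $W(x,n)=\emptyset$ if $\theta(x,n)$ holds, and $W(x,n)=\{x\}$ otherwise. Then $L(W)=L_2=I$, so $\mathcal G=\mathcal G_3$ by (1). If $I$ is $\Pi^0_2$, choose $\theta$ independent of $n$. Then $\mathcal G=\mathcal G_2$. ∎

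Our transfinite upper bounds come from AFs that identify a set $X$ by discarding computable points of a closed class.

**Lemma 11.** *Let $P$ be a $\Pi^0_1(\mathbf 0'')$ class with exactly one noncomputable member $X$. Let $b$ be a computable function and $\alpha$ an ordinal. Suppose that for each $\sigma\not\preceq X$ there is $\gamma$ with $2+\gamma<\alpha$ such that every member of $D^\gamma(P)\cap[\sigma]$ has an index $\le b(|\sigma|)$. Then the degree of $X$ is grounded and has grounding ordinal at most $\alpha$.*

*Proof.* Choose a $\Pi^0_2$ relation $\theta$ such that $P\cap[\sigma]=\emptyset$ if and only if $\exists n\,\theta(\sigma,n)$. Define a rule system on binary strings as follows. If $\theta(\sigma,n)$ holds, let $W(\sigma,n)=\emptyset$. Otherwise let
$$W(\sigma,n)=\{\tau\succeq\sigma:\ \tau\not\preceq\varphi_j\text{ for all }j\le n+b(|\sigma|)\}.$$
Membership is the conjunction of a $\Sigma^0_2$ and a $\Pi^0_1$ condition, as required.

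If $\sigma\preceq X$, then $\theta(\sigma,n)$ fails for every $n$. Since $X$ is noncomputable, $W(\sigma,n)$ contains all sufficiently long prefixes of $X$. Thus $\{\sigma:\sigma\not\preceq X\}$ is $W$-closed, and so it contains $L(W)$.

We prove the following statements about strings $\sigma\not\preceq X$ by induction on $\gamma$.

(i) If $D^\gamma(P)\cap[\sigma]=\emptyset$, then $\sigma\in L_{2+\gamma}$.

(ii) If every member of $D^\gamma(P)\cap[\sigma]$ has an index $\le n+b(|\sigma|)$, then $a_{\sigma,n}\in\mathcal G_{2+\gamma+1}$.

For each $\gamma$, (i) implies (ii). Indeed, under the hypothesis of (ii), each $\tau\in W(\sigma,n)$ satisfies $\tau\not\preceq X$ and $D^\gamma(P)\cap[\tau]=\emptyset$. Hence $W(\sigma,n)\subseteq L_{2+\gamma}$, and (1) applies.

For $\gamma=0$, (i) holds because some $W(\sigma,n)$ is empty. At a limit it follows by compactness. Finally, suppose $D^{\gamma+1}(P)\cap[\sigma]=\emptyset$. Then $D^\gamma(P)\cap[\sigma]$ is compact and discrete, hence finite, and its members are computable. So (ii) at $\gamma$ applies for large $n$, giving (i) at $\gamma+1$.

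By (ii) and the hypothesis of the lemma, $a_{\sigma,n}\in\mathcal G_\alpha$ for all $\sigma\not\preceq X$ and all $n$. Therefore $L(W)=\{\sigma:\sigma\not\preceq X\}\equiv_TX$, and $\mathcal G=\mathcal G_\alpha$ by Lemma 9. ∎

## 4 Lower bounds on grounding ordinals

We must prevent $\Phi^X$ from being a quickly generated grounded extension. To do so, we choose an argument $x$ on which $\Phi$ splits, and send $X$ to the side that accepts $x$. On the other side, we use a tree $S$ to organize an attempt to show that $x$ cannot be accepted early. If the attempt fails, we find a place where the output of $\Phi$ is not a fixed-point, and we send $X$ there instead.

The places to which $X$ might be sent lie in a closed class whose derivatives are controlled by $S$. Lemma 11 will therefore give a matching upper bound.

### 4.1 Rank analysis for one reduction

Throughout this subsection, fix a computable AF $\mathcal F$, a nonempty computable tree $S$, a functional $\Phi$, and a $\Phi$-splitting function-tree $U$ with index $j$. For a binary string $\rho$, put
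$$A_\rho=\Phi^{U(\rho0^\omega)}.$$
These sets are uniformly computable. We assume that
$$\mathcal G_1\subseteq A_\rho\quad\text{for every }\rho.\tag{2}$$
Find an input $x$ on which $\Phi^{U(0^j0)}$ and $\Phi^{U(0^j1)}$ converge to different values. Name the two strings $0^j0$ and $0^j1$ as $\rho_0$ and $\rho_1$ in such a way that
$$\Phi^{U(\rho_0)}(x)=0,\qquad\Phi^{U(\rho_1)}(x)=1.$$
The padding $0^j$ will provide the bound on indices required by Lemma 11.

We fix a computable bijection $\langle\cdot,\cdot,\cdot\rangle:\mathbb N^3\to\mathbb N$.

**Definition 12.** We generate *nodes*, which are pairs in $2^{<\mathbb N}\times S$, and *exits*, which are binary strings. The pair $(\rho_0,\lambda)$ is a node. Suppose that $(\rho,\nu)$ is a node and that $k=\langle z,m,t\rangle$ satisfies
$$\nu^\frown m\in S\qquad\text{and}\qquad\Phi^{U(\rho0^k)}(z)=0.$$

- Case 1: Some $\eta\succeq\rho0^k11$ has $z\notin f_{\mathcal F}(A_\eta)$. For the least such $\eta$, the pair $(\eta,\nu^\frown m)$ is a node, called a *child* of $(\rho,\nu)$.
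- Case 2: There is no such $\eta$. Then $\rho0^k11$ is an *exit* of $(\rho,\nu)$, with argument $z$.

The relation $z\notin f_{\mathcal F}(A_\eta)$ is $\Sigma^0_2$. Thus $\mathbf 0''$ can decide between the cases, and it can enumerate all nodes and exits.

**Lemma 13.** *From an exit $\xi$ and its argument $z$, one can compute a function-tree $E$ with root $\xi$ such that, for every $Y\in[E]$:*

1. *$\Phi^{U(Y)}$ is not a fixed-point of $f_{\mathcal F}$;*
2. *the block $11$ occurs only finitely often in $Y$.*

*Proof.* Put $E(\lambda)=\xi$. Given $E(\sigma)$, consider the argument $y=|\sigma|$. If $y$ does not attack $z$, put $l=1$. Otherwise, since $z\in f_{\mathcal F}(A_{E(\sigma)})$, a search finds $w$ and $l\ge1$ with
$$w\rightarrowtail y\qquad\text{and}\qquad\Phi^{U(E(\sigma)0^l)}(w)=1.$$
In either case, set $E(\sigma i)=E(\sigma)0^li$ for $i\in\{0,1\}$.

Let $Y\in[E]$ and $A=\Phi^{U(Y)}$. Every attacker of $z$ is attacked by a member of $A$, so $z\in f_{\mathcal F}(A)$. But $z\notin A$, because $\Phi^{U(\xi)}(z)=0$. Also, each $1$ in $Y$ after $\xi$ is immediately preceded by a $0$. ∎

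If there are no exits, the nodes show that the iteration is slow.

**Lemma 14.** *Suppose there are no exits. If $(\rho,\nu)$ is a node and $\gamma\le\operatorname{rank}(\nu)$ is an ordinal, then $\mathcal G_{1+\gamma}\subseteq A_\rho$. In particular, $x\notin\mathcal G_{1+\gamma}$ for every ordinal $\gamma\le\operatorname{rank}(S)$.*

*Proof.* We use induction on $\gamma$, for all nodes at once. The case $\gamma=0$ is (2), and the limit case follows by taking unions.

Suppose $\operatorname{rank}(\nu)\ge\gamma+1$. Choose $\nu^\frown m\in S$ of rank at least $\gamma$, and let $z\notin A_\rho$. For large enough $t$, the number $k=\langle z,m,t\rangle$ satisfies $\Phi^{U(\rho0^k)}(z)=0$. Since there are no exits, there is a child $(\eta,\nu^\frown m)$ with $z\notin f_{\mathcal F}(A_\eta)$. By induction and monotonicity,
$$\mathcal G_{1+\gamma+1}=f_{\mathcal F}(\mathcal G_{1+\gamma})\subseteq f_{\mathcal F}(A_\eta).$$
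Hence $z\notin\mathcal G_{1+\gamma+1}$, as required. The last assertion follows because $x\notin A_{\rho_0}$. ∎

**Definition 15.** Let $K$ be the class of $Y\in[\rho_0]$ such that the following hold for every node $(\rho,\nu)$ with $\rho\preceq Y$:

- $\nu$ is not terminal in $S$;
- either $Y=\rho0^\omega$, or $Y$ extends an exit of $(\rho,\nu)$, or $Y$ extends the first coordinate of a child of $(\rho,\nu)$.

A node with $\nu$ terminal excludes $[\rho]$ from $K$. Any other node excludes, for each $k$, the set $[\rho0^k1]$ with at most one basic open subset removed. The oracle $\mathbf 0''$ can enumerate these clopen sets. Thus $K$ is a $\Pi^0_1(\mathbf 0'')$ class, uniformly in the data, and so is its image $U(K)$.

**Lemma 16.**

1. *If $\xi$ is an exit, then $[\xi]\subseteq K$.*
2. *If there are no exits, each $Y\in K$ is either eventually $0$ or contains $11$ infinitely often. The latter is possible only if $S$ has a path.*
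3. *Suppose there are no exits, $S$ has no path, and $K\ne\emptyset$. Then $\operatorname{rank}(S)=1+\gamma$ for some $\gamma$, and $D^\gamma(K)\subseteq\{\rho_00^\omega\}$.*

*Proof.* For a fixed node $(\rho,\nu)$, the strings $\rho0^k1$ are pairwise incomparable, and each gives at most one child or exit. It follows that the nodes whose first coordinates are prefixes of a given $Y\in[\rho_0]$ form a single chain. The chain begins at $(\rho_0,\lambda)$, and each further member is a child of the previous one.

(1) If $Y$ extends an exit of $(\rho,\nu)$, its chain ends at $(\rho,\nu)$. Every member of the chain satisfies Definition 15.

(2) If the chain of $Y\in K$ ends at $(\rho,\nu)$, then $Y=\rho0^\omega$. If the chain is infinite, then $Y$ contains $11$ infinitely often, and the second coordinates give a path through $S$.

(3) Since $K\ne\emptyset$, the root of $S$ is not terminal, so $\operatorname{rank}(S)\ge1$. We show by induction on $\delta$ that
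$$D^\delta(K)\cap[\rho]\subseteq\{\rho0^\omega\}$$
for each node $(\rho,\nu)$ with $\operatorname{rank}(\nu)=1+\delta$.

Any $Y\in K\cap[\rho]$ other than $\rho0^\omega$ extends $\eta$ for some child $(\eta,\nu')$. As $Y\in K$, the string $\nu'$ is not terminal. Hence its rank is $1+\delta'$ for some $\delta'<\delta$. By induction, $D^{\delta'}(K)\cap[\eta]$ has at most one point. Therefore $D^{\delta'+1}(K)\cap[\eta]=\emptyset$, and $Y\notin D^\delta(K)$. ∎

### 4.2 Concluding exact bounds

Now fix a computable tree $S$ with $\operatorname{rank}(S)\ge2$, possibly $\infty$. Put $S_i=\{\nu:i^\frown\nu\in S\}$. We construct a set $X=X_S$.

**One step.** Let $T$ be a function-tree and let $e=\langle p,q,i\rangle$. Apply Lemma 6 to $T$ and $p$ to obtain $U$. We define a function-tree $V^0$, possibly a second function-tree $V^1$, and a class $Q$. We use the first of the following cases that applies.

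- Lemma 6 selects (a), or $q$ is not an index of a computable AF, or $S_i=\emptyset$. Put $V^0=U$ and $Q=[V^0]$.
- Condition (2) fails for $U$, $\Phi_p$ and the AF $\mathcal F_q$ with index $q$. Find a string $\tau$ and an unattacked argument $z$ with $\Phi_p^{U(\tau)}(z)=0$. Put $V^0=U/\tau$ and $Q=[V^0]$.
- Otherwise, call the step *active*, and apply Section 4.1 to $\mathcal F_q$, $S_i$, $\Phi_p$ and $U$. Put $V^0=U/\rho_1$. If there is an exit, apply Lemma 13 to the first exit enumerated, and put $V^1=U\circ E$ and $Q=[V^1]$. If there is no exit, put $Q=[V^0]\cup U(K)$.

Let $V=V^1$ if it is defined, and $V=V^0$ otherwise. Note that $[V]\subseteq Q\subseteq[U]$. We write $V(T,e)$, $Q(T,e)$, and so on, to show the dependence on $T$ and $e$.

The oracle $\mathbf 0''$ decides which case applies and computes $V^0$. The map $(T,e)\mapsto V^1$ is partial $\mathbf 0''$-computable, so $\mathbf 0'''$ computes $V$.

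Moreover, $Q$ is uniformly a $\Pi^0_1(\mathbf 0'')$ class. In an active step, we enumerate the complement of $[V^0]\cup U(K)$. If an exit appears, we also enumerate the complement of $[V^1]$. This gives the complement of $Q$, because $[V^1]\subseteq U(K)$ by Lemma 16(1).

**The set $X$.** Let $T_0$ be the identity, and let $T_{e+1}=V(T_e,e)$. We refer to this as *step $e$*. The classes $[T_e]$ are nested and their roots strictly increase, so they have a unique common member $X$. Then $X\le_T\mathbf 0'''$, uniformly in an index for $S$. By Lemma 6, $X$ has minimal degree.

**Lemma 17.** *If $\mathcal F$ is a computable AF with $\mathcal G\equiv_TX$, then $S$ has no path and $\mathcal F$ has grounding ordinal at least $1+\operatorname{rank}(S)$.*

*Proof.* Let $q$ be an index of $\mathcal F$, and choose $p$ with $\Phi_p^X=\mathcal G$. Fix $i$ with $S_i\ne\emptyset$, and consider step $e=\langle p,q,i\rangle$.

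The first case does not apply, since $\mathcal G$ is noncomputable. The second does not apply, since $\mathcal G$ contains all unattacked arguments. So the step is active. It has no exit, since otherwise $X\in[V^1]$ and $\mathcal G$ would not be a fixed-point, by Lemma 13.

Thus $X$ extends $U(\rho_1)$, and so $x\in\mathcal G$. By Lemma 14, $\operatorname{rank}(S_i)$ is an ordinal and $\mathcal F$ has grounding ordinal at least $1+\operatorname{rank}(S_i)+1$. This holds whenever $S_i\ne\emptyset$. Hence $S$ has no path, and taking the supremum over $i$ gives the bound. ∎

**The class $P$.** The oracle $\mathbf 0''$ need not compute the sequence $(T_e)$, but it can enumerate candidates for its terms. The only *candidate of level $0$* is $T_0$. If $T$ is a candidate of level $e$, then $V^0(T,e)$ is a candidate of level $e+1$, and so is $V^1(T,e)$ if it is defined.

Each $T_e$ is a candidate. When both $V^0$ and $V^1$ are defined, their roots are incomparable. By induction, distinct candidates of the same level have incomparable roots.

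Let $P$ be the class of all $Z$ such that
$$T(\lambda)\preceq Z\ \Longrightarrow\ Z\in Q(T,e)$$
for every $e$ and every candidate $T$ of level $e$. This is a $\Pi^0_1(\mathbf 0'')$ class. If step $e$ is active and has no exit, let $C_e$ be the class $U(K)$ of that step. Otherwise let $C_e=\emptyset$.

**Lemma 18.** *We have $X\in P$ and $P\subseteq\{X\}\cup\bigcup_eC_e$.*

*Proof.* The only candidate of level $e$ whose root is a prefix of $X$ is $T_e$, and $X\in[T_{e+1}]\subseteq Q(T_e,e)$. Hence $X\in P$.

If $Z\in P$ and $Z\ne X$, let $e$ be largest with $Z\in[T_e]$. Then $Z\in Q(T_e,e)\setminus[T_{e+1}]=C_e$. ∎

**Theorem 19.** *Let $S$ be a computable tree with $\operatorname{rank}(S)\ge2$. If $S$ has a path, the degree of $X_S$ is not grounded. If $S$ has no path, this degree is grounded and has grounding ordinal exactly $1+\operatorname{rank}(S)$.*

*Proof.* By Lemma 17, it remains to verify the hypotheses of Lemma 11 for $\alpha=1+\operatorname{rank}(S)$, assuming that $S$ has no path. By Lemmas 16(2) and 18, $X$ is the only noncomputable member of $P$.

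By the s-m-n theorem, there is a nondecreasing computable function $b$ with the following property. Whenever $j$ is an index of a function-tree $U$, both $U(0^\omega)$ and $U(0^j10^\omega)$ have indices $\le b(j)$.

Suppose $C_e\ne\emptyset$, and let $U,j,\rho_0,\rho_1$ be the data of step $e$. Members of $C_e$ extend $U(\rho_0)$, whereas $X$ extends $U(\rho_1)=T_{e+1}(\lambda)$. Both of these strings extend $U(0^j)$. Thus all members of $C_e$ first differ from $X$ at the same position $d_e$, and
$$\max(j,|T_e(\lambda)|)\le d_e<|T_{e+1}(\lambda)|.$$
In particular, the positions $d_e$ are distinct.

Now let $\sigma\not\preceq X$. If $P\cap[\sigma]=\emptyset$, take $\gamma=0$, noting that $2<\alpha$.

Otherwise, all members of $P\cap[\sigma]$ first differ from $X$ at one position, which is below $|\sigma|$. By Lemma 18, $P\cap[\sigma]\subseteq C_e$ for a single $e=\langle p,q,i\rangle$, and the index $j$ of that step is less than $|\sigma|$. Apply Lemma 16(3) and write $\operatorname{rank}(S_i)=1+\gamma$. Since $[\sigma]$ is clopen,
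$$D^\gamma(P)\cap[\sigma]=D^\gamma(P\cap[\sigma])\subseteq D^\gamma(C_e)\subseteq\{U(\rho_00^\omega)\}.$$
The last point has an index $\le b(j)\le b(|\sigma|)$. Finally, $2+\gamma=1+\operatorname{rank}(S_i)<\alpha$. ∎

## 5 A minimal degree with maximal grounding ordinal

To reach $\omega_1^{\mathrm{CK}}$, we use rules that approach a set of minimal degree from the left. They traverse a computable tree in Kleene–Brouwer order, up to its leftmost path.

**Theorem 20.** *There is a grounded minimal degree with grounding ordinal $\omega_1^{\mathrm{CK}}$.*

*Proof.* Let $H$ be a computable tree with a path but no hyperarithmetical path, and let $\pi$ be its leftmost path.

Using $\mathbf 0''$, we define function-trees $U_\nu$ for all $\nu\in\mathbb N^{<\mathbb N}$. Obtain $U_\lambda$ by applying Lemma 6 to the identity with $p=0$. Obtain $U_{\nu^\frown i}$ by applying it to $U_\nu/1^i0$ with $p=|\nu|+1$.

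The unique $X\in\bigcap_n[U_{\pi\restriction n}]$ has minimal degree. Also $\pi\le_TX\oplus\emptyset''$, since $\pi(n)$ is the unique $i$ with $U_{\pi\restriction n}(1^i0)\preceq X$. So $X$ is not hyperarithmetical. By the remark after Theorem 4, it suffices to show that its degree is grounded.

Order $2^{\mathbb N}$ lexicographically. Let $\operatorname{left}(Z)$ be the set of binary strings that differ from $Z$ and have a $0$ at the first difference. Then $\operatorname{left}(Z)\equiv_TZ$, and $\operatorname{left}(Z)\subseteq\operatorname{left}(Y)$ if and only if $Z\le Y$.

Let $\ell_\nu=U_\nu(0^\omega)$ and $r_\nu=U_\nu(1^\omega)$. Call the following pairs *moves*:
$$(0^\omega,\ell_\lambda),\qquad(\ell_\nu,\ell_{\nu^\frown0}),\qquad(r_{\nu^\frown i},\ell_{\nu^\frown(i+1)}),\qquad(\ell_\nu,r_\nu)\ \text{ if }\nu\notin H.$$
The oracle $\mathbf 0''$ can enumerate a set $J$ consisting of a pair of indices for each move. Read "$\sigma\in\operatorname{left}(\varphi_j)$" as the c.e. condition that $\tau0\preceq\sigma$ and $\tau1\preceq\varphi_j$ for some $\tau$. Then there is a $\Pi^0_2$ relation $\theta$ with
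$$(j,j')\in J\text{ and }\sigma\in\operatorname{left}(\varphi_{j'})\iff\exists w\,\theta(\sigma,j,j',w).$$
Let $W(\sigma,\langle j,j',w\rangle)$ be $\operatorname{left}(\varphi_j)$ if $\theta(\sigma,j,j',w)$ holds, and the set of all binary strings otherwise. This is a rule system. A set $L$ is $W$-closed exactly when, for every move $(Z,Y)$,
$$\operatorname{left}(Z)\subseteq L\ \Longrightarrow\ \operatorname{left}(Y)\subseteq L.$$
By Lemma 9, it suffices to prove that $L(W)=\operatorname{left}(X)$.

If $\nu$ is to the left of $\pi$, every member of $[U_\nu]$ is less than $X$. If $\nu$ is to the right of $\pi$, every member is greater than $X$. If $\nu\preceq\pi$, then $\ell_\nu<X<r_\nu$, since $X$ is noncomputable. Thus $\ell_\nu\le X$ exactly when $\nu$ is not to the right of $\pi$, and $r_\nu\le X$ exactly when $\nu$ is to the left of $\pi$. For each of the four kinds of move $(Z,Y)$, it follows that $Z\le X$ implies $Y\le X$. Hence $\operatorname{left}(X)$ is $W$-closed and contains $L(W)$.

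For the other inclusion, call $Z$ *reached* if $\operatorname{left}(Z)\subseteq L(W)$. The reached points include $0^\omega$, and they are closed under moves and under limits.

We claim that if $\nu$ does not extend to a path of $H$ and $\ell_\nu$ is reached, then $r_\nu$ is reached. For $\nu\notin H$, this is a move. For $\nu\in H$, use induction on rank. The points
$$\ell_{\nu^\frown0},\ r_{\nu^\frown0},\ \ell_{\nu^\frown1},\ r_{\nu^\frown1},\ \dots$$
are reached in turn, and they converge to $r_\nu$. This proves the claim.

No string $(\pi{\restriction}n)^\frown i$ with $i<\pi(n)$ extends to a path. By the claim and induction on $n$, every $\ell_{\pi\restriction n}$ is therefore reached. These points converge to $X$, so $X$ is reached. ∎

*Proof of Theorem 1.* Theorem 20 covers $\alpha=\omega_1^{\mathrm{CK}}$. If $3\le\alpha<\omega_1^{\mathrm{CK}}$, write $\alpha=1+\beta$ and apply Theorem 19 to a computable tree of rank $\beta$. For $\alpha=2$, take a minimal degree below $\mathbf 0'$ [10]. No c.e. degree is minimal [12], so this degree has grounding ordinal $2$ by Proposition 10. ∎

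We can now describe all the grounding ordinals that occur within one degree. The proof is in Appendix B.

**Corollary 21.** *For a Turing degree $d$, consider the set of grounding ordinals of computable AFs whose grounded extensions lie in $d$. This set is either empty, or $\{\omega_1^{\mathrm{CK}}\}$, or $\{\beta:\alpha\le\beta<\omega_1^{\mathrm{CK}}\}$ for a computable $\alpha$. Every one of these sets occurs.*

## 6 The complexity of recognizing grounded degrees

Andrews and San Mauro showed that the grounded extension of any computable AF has the following property [2, Lemma 41].

**Definition 22** ([2]). A set $X$ is *$\Pi^1_1$ uniformly self-witnessing by paths* if there are uniformly computable trees $\mathcal T_i$ and a Turing functional $\Psi$ such that $\mathcal T_i$ has no path when $i\in X$, and $\Psi(X',i)$ is a path through $\mathcal T_i$ when $i\notin X$.

The sets of Section 4.2 have this property whether or not their degrees are grounded.

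**Lemma 23.** *For every computable tree $S$ with $\operatorname{rank}(S)\ge2$, the set $X=X_S$ is $\Pi^1_1$ uniformly self-witnessing by paths.*

*Proof.* We first show that $\{X\}$ is a $\Pi^0_3$ class. If the step for $T$ and $e$ is active, put
$$B(T,e)=[V^0]\cup\{U(Y):11\text{ occurs only finitely often in }Y\}.$$
Otherwise put $B(T,e)=[V^0]$. This is a $\Sigma^0_2$ class, and $\mathbf 0''$ computes an index for it. By Lemma 13(2), it contains $[V(T,e)]$.

Consider the following conditions on a set $Z$:

- $Z\in P$;
- $Z$ is noncomputable;
- $Z\in B(T,e)$ for every $e$ and every candidate $T$ of level $e$ with $T(\lambda)\preceq Z$.

All three are $\Pi^0_3$. For the third, note that the pairs consisting of the root of a candidate and the index of its class $B(T,e)$ form a $\Sigma^0_3$ set.

The set $X$ satisfies the conditions, as in the proof of Lemma 18. Any other solution $Z$ lies in $C_e\cap B(T_e,e)$ for some $e$. Since $C_e$ is disjoint from $[V^0]$, we have $Z=U(Y)$ for some $Y\in K$ in which $11$ occurs only finitely often. By Lemma 16(2), $Y$ is eventually $0$. Then $Z$ is computable, a contradiction.

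Thus there is a computable relation $R$ such that $X$ is the only $Z$ satisfying $\forall n\,\exists m\,\forall k\,R(Z{\restriction}k,n,m)$. Let $\mathcal T_i$ be a computable tree, obtained uniformly in $i$, whose paths code the pairs $(Z,g)$ with
$$Z(i)=0\qquad\text{and}\qquad\forall n\,\forall k\,R(Z{\restriction}k,n,g(n)).$$
It has no path if $i\in X$. If $i\notin X$, then $X'$ uniformly computes the path $(X,g)$, where $g(n)$ is the least $m$ with $\forall k\,R(X{\restriction}k,n,m)$. ∎

*Proof of Theorem 2.* Totality of $X=\Phi_e^{\emptyset'''}$ is arithmetical. When $X$ is total, its degree is grounded exactly when there are $p,p'$ and an index of a computable AF $\mathcal F$ such that:

- $A=\Phi_p^X$ is total and $\Phi_{p'}^A=X$;
- $f_{\mathcal F}(A)=A$;
- $A$ is contained in every fixed-point of $f_{\mathcal F}$.

The last condition is $\Pi^1_1$, and the others are arithmetical. So the index set is $\Pi^1_1$.

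For hardness, let $I$ be $\Pi^1_1$. Take uniformly computable trees $S^n$ such that $n\in I$ if and only if $S^n$ has no path. By adding the strings $\lambda$, $0$ and $00$, we may assume that $\operatorname{rank}(S^n)\ge2$. The construction is uniform, so there is a computable $h$ with $\Phi_{h(n)}^{\emptyset'''}=X_{S^n}$. By Theorem 19, this set has grounded degree exactly when $n\in I$. It always has minimal degree, and Lemma 23 applies to it. ∎

Since a $\Pi^1_1$-complete set is not $\Sigma^1_1$, we obtain the following.

**Corollary 24.** *Among the sets $\le_T\mathbf 0'''$ that are $\Pi^1_1$ uniformly self-witnessing by paths, no $\Sigma^1_1$ property holds of exactly those with grounded degree. In particular, some of these sets do not have grounded degree.*

Theorem 1 shows that grounding ordinals divide the grounded degrees into a strict hierarchy. The degrees of grounding ordinal at most $1$ are the c.e. degrees. Is there a comparably simple description of the degrees of grounding ordinal at most $2$?

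## A Additional details for Section 2

*Proof of Lemma 6.* Using $\mathbf 0'$, choose $i\in\{0,1\}$ with $T(i)\not\preceq\varphi_p$, and replace $T$ by $T/i$. This lengthens the root and excludes $\varphi_p$.

Now ask whether some $\sigma$ has one of the following properties:

- for some $x$, the computation $\Phi_p^{T(\tau)}(x)$ diverges for all $\tau\succeq\sigma$;
- there are no $\tau_0,\tau_1\succeq\sigma$ such that $\Phi_p^{T(\tau_0)}$ and $\Phi_p^{T(\tau_1)}$ converge to different values on some input.

This question is $\Sigma^0_2$. If the answer is yes, find such a $\sigma$, put $U=T/\sigma$, and select (a). Under the first property, $\Phi_p^Z$ is partial for all $Z\in[U]$. Under the second, a total $\Phi_p^Z$ with $Z\in[U]$ is computed by searching for any convergent computation $\Phi_p^{T(\tau)}(x)$ with $\tau\succeq\sigma$.

If the answer is no, define a function-tree $E$ with $E(\lambda)=\lambda$. Given $E(\sigma)$, search for two extensions $\tau_0,\tau_1$ of it such that $\Phi_p^{T(\tau_0)}$ and $\Phi_p^{T(\tau_1)}$ converge on all inputs $\le|\sigma|$ and converge to different values on some input. The search succeeds because both properties fail for every string. The two extensions are incomparable, and we take them, in left-to-right order, as $E(\sigma0)$ and $E(\sigma1)$. Then $U=T\circ E$ satisfies (b). ∎

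## B Additional details for Section 5

*Proof of Corollary 21.* Suppose that $d$ is grounded. If it is not hyperarithmetical, the set in question is $\{\omega_1^{\mathrm{CK}}\}$, by the remark after Theorem 4.

Suppose that $d$ is hyperarithmetical, and let $\mathcal F$ be a computable AF with $\mathcal G\in d$. By [2, Corollaries 33 and 34], there are uniformly computable trees $\mathcal T^a$ such that $\mathcal T^a$ has no path for $a\in\mathcal G$, and $\operatorname{rank}(\mathcal T^a)\le\beta$ implies $a\in\mathcal G_{\beta+1}$. The tree
$$\{\lambda\}\cup\{a^\frown\nu:a\in\mathcal G,\ \nu\in\mathcal T^a\}$$
is hyperarithmetical and has no path. Such a tree has computable rank [11], and this rank bounds the grounding ordinal of $\mathcal F$. So only computable ordinals occur.

Let $\alpha$ be the least that occurs, and let $\beta>\alpha$ be computable. Take a computable tree $S$ of rank $\beta$. As in [2, Example 18], form an AF with arguments $a_\nu,b_\nu$ for $\nu\in S\setminus\{\lambda\}$, and attacks $a_\nu\rightarrowtail b_\nu$ and $b_{\nu^\frown m}\rightarrowtail a_\nu$. By induction on rank, $a_\nu$ is first accepted at step $\operatorname{rank}(\nu)+1$, and no $b_\nu$ is accepted. This AF has a computable grounded extension and grounding ordinal $\beta$. Its disjoint union with an AF witnessing $\alpha$ has grounding ordinal $\beta$ and grounded extension in $d$.

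Finally, all the listed sets occur by Theorem 1, Proposition 10 and Theorem 19. ∎
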